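\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lp}[theorem]{LP}
\newtheorem{algo}{Algorithm}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\spr}{\operatorname{spread}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathbb T}}
\newcommand{\ee}{\mathbf e}

\title{An Additive Approximation Scheme for Group Fair Matchings\\ with Laminar Groups and Convex Costs of Small Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

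\begin{document}
\maketitle

\begin{abstract}
We study the assignment of items to platforms when every platform pays a convex cost for its total load and for its load from each group. The goal is a cheapest matching whose utility reaches a given threshold. For disjoint or laminar groups, Panda, Sharma, Louis and Nimbhorkar stated an additive guarantee given by the \emph{spread} $\Delta$ of the marginal costs, that is, the largest marginal cost minus the smallest.

For the same group structures and arbitrary finite convex costs, we reduce the coefficient of the spread to any constant $\varepsilon>0$, at the expense of a term that involves only the \emph{curvature} $\kappa$, a measure of the second differences of the costs. Our algorithm is deterministic, runs in polynomial time for fixed $\varepsilon$, and never violates the threshold, even for utilities written in binary. Its additive error is at most $\varepsilon\Delta+\kappa\log^{O(1)}(1/\varepsilon)$ and also at most $\Delta$. A second parameter seems unavoidable: error $\gamma\Delta$ on all instances, for a constant $\gamma<1$, would solve bipartite exact matching with binary weights. The algorithm combines linear programming and network flows with a Fourier argument that finds the integer constraints missing from the relaxation.
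\end{abstract}

\section{Introduction}

Many allocation tasks ask for a many-to-one matching of items to platforms in which no group of items is heavily over- or under-represented on a platform. The usual way to express this is by quotas. Panda, Sharma, Louis and Nimbhorkar~\cite{PSLN} proposed penalties in their place. A platform pays a convex function of its load and, for each group, a convex function of the number of its items from that group. One then looks for the cheapest matching that delivers a required total utility.

The main theorem of~\cite{PSLN} concerns disjoint groups and is extended there to laminar ones. Its additive error is the difference between the largest and the smallest marginal cost. This can be large even for gentle penalties. With the quadratic costs used in the experiments of~\cite{PSLN}, it grows linearly with the loads, although each second difference is only $2$.

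Better rounding of the natural linear program cannot remove this error. Take one item and two platforms, one with cost and utility $0$ and the other with cost and utility $1$. For a small positive threshold, the relaxation pays almost nothing and every feasible matching pays the whole spread. In larger instances the obstruction is harder to see: the optimum can differ from the fractional solution on nearly every item, and the large changes in cost may cancel except for one indivisible remainder.

\textit{Our aim is to reach the utility threshold while paying only an arbitrarily small fraction of the spread, plus a term that depends on how sharply the costs bend.}

\paragraph{Our Contributions:} The algorithmic results are for disjoint or laminar groups and finite convex costs.
\begin{itemize}
\item \textbf{An additive scheme:} For each fixed $\varepsilon$ we obtain, in deterministic polynomial time, error $\varepsilon\Delta^*+\kappa\log^{O(1)}(1/\varepsilon)$. Here $\Delta^*\le\Delta$ is the spread at the loads of an optimal matching. There is no further dependence on the numbers of items, platforms or groups.
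\item \textbf{A proof of the bound $\Delta$:} The rounding argument in~\cite{PSLN} has a gap (Observation~\ref{obs:gap}). We prove the bound $\Delta$ by a different rounding, and our scheme never does worse than it.
\item \textbf{Hardness for disjoint groups:} The problem is NP-hard when $\kappa=0$. Error $\gamma\Delta$ with a fixed $\gamma<1$ is at least as hard as weighted exact matching in bipartite graphs.
\end{itemize}

\section{Our Problem and Results}

\textbf{Convex Cost Matching with Utilities (CCMU)}~\cite{PSLN}\textbf{:} The input contains a bipartite graph $(I,P,E)$ with $n$ items $I$ and platforms $P$, a utility $u(e)$ for each edge, a threshold $\ell$, and a family of groups of items. We assume throughout that this family is \emph{laminar}: two groups are either disjoint or nested. A \emph{matching} uses at most one edge at each item.

It is convenient to treat platform costs and group costs alike. A \emph{counter} $a$ is either a platform, with the set $S_a$ of its edges, or a pair of a platform and a group, with the set $S_a$ of edges between the two. We omit counters with $S_a=\emptyset$. The sets $S_a$ form a laminar family. Each counter has a convex function $f_a$ on $\{0,\dots,|S_a|\}$, given by its values and not necessarily monotone. All numbers are finite rationals, and $N$ is the bit length of the input. For a matching with incidence vector $x$, the problem is
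\[
\text{minimize}\quad C(x)=\sum_a f_a(x(S_a))\qquad\text{subject to}\quad u(x)\ge\ell .
\]
We call a matching \emph{feasible} if $u(x)\ge \ell$. We assume that one exists, which is easy to test, and fix an optimal matching $x^*$ of cost $\OPT$.

Extend $f_a$ to $\mathbb R$ by linear interpolation, continuing its first and last pieces. Write $\nabla f(v)=f(v)-f(v-1)$, and let $\kappa_a$ be the largest value of $\nabla f_a(v+1)-\nabla f_a(v)$ over integers $v$. We write $a\ni e$ for $e\in S_a$. The \emph{spread} and the \emph{curvature} of the instance are
\[
\Delta=\max_{e\in E}\sum_{a\ni e}\nabla f_a(|S_a|)-\min_{e\in E}\sum_{a\ni e}\nabla f_a(1),
\qquad
\kappa=\max_{e\in E}\sum_{a\ni e}\kappa_a .
\]
For disjoint groups each sum has at most two terms. For a function $g$ on edges, put $\spr(g)=\max_{e\in E}g(e)-\min_{e\in E}g(e)$. The spread at the optimum is
\[
\Delta^*=\spr(g^*),\qquad\text{where } g^*(e)=\sum_{a\ni e}\nabla f_a(x^*(S_a)).
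\]
Convexity gives $\Delta^*\le\Delta$ and $\kappa\le\Delta$.

\subsection{Results}

Theorem~2.2 of~\cite{PSLN} states, for disjoint groups, an error equal to a largest minus a smallest marginal cost. Its proof takes these extremes over all possible loads, which gives $\Delta$. The laminar bound in their Theorem~2.3, read in the same way, is at least $\Delta$ for nondecreasing costs. Our main result strengthens these guarantees.

\begin{theorem}\label{thm:main}
Given an instance of CCMU with disjoint or laminar groups and finite convex costs, and $\varepsilon\in(0,1/2]$, a deterministic algorithm computes in time $N^{O(\log^{16}(1/\varepsilon))}$ a matching of utility at least $\ell$ and cost at most
\[
\OPT+\min\bigl\{\Delta,\ \varepsilon\Delta^*+O\bigl(\kappa\log^{32}(1/\varepsilon)\bigr)\bigr\}.
\]
The hidden constants are absolute.
\end{theorem}

Thus, on any family of instances with $\kappa=o(\Delta)$, the error falls by an arbitrary constant factor in polynomial time. If groups are disjoint and every cost is $v^2$, then $\kappa\le4$ and $\Delta^*\le4\sqrt{\OPT}=O(n)$. This gives the following.

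\begin{corollary}
For disjoint groups with all costs equal to $v^2$, a feasible matching of cost at most $\OPT+\varepsilon\sqrt{\OPT}+O_\varepsilon(1)$ can be found in polynomial time for every fixed $\varepsilon>0$. One of cost at most $\OPT+\log^{O(1)}n$ can be found in quasi-polynomial time.
\end{corollary}

\noindent\textbf{Hardness:} In \emph{weighted exact matching} we are given a bipartite graph with red and blue edges, nonnegative integer weights in binary, and integers $k,W\ge0$. The question is whether some perfect matching has exactly $k$ red edges and weight at least $W$. We know of no polynomial-time algorithm for it, even a randomized one; see~\cite{ElM}.

\begin{theorem}\label{thm:hard}
Consider CCMU with disjoint groups.
\begin{enumerate}[label=(\roman*),nosep]
\item It is NP-hard even when $\kappa=0$.
\item Fix $\gamma<1$. A polynomial-time algorithm that always finds a feasible matching of cost at most $\OPT+\gamma\Delta$ would solve weighted exact matching in polynomial time.
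\end{enumerate}
\end{theorem}

By (i), the term $\varepsilon\Delta^*$ cannot be dropped unless $\mathrm P=\mathrm{NP}$. By (ii), dropping the curvature term would solve weighted exact matching.

\section{Related Work}

The model comes from~\cite{PSLN}; matchings with hard group quotas are studied in~\cite{SLNN}. Budgeted matching has a multiplicative approximation scheme by Berger et al.~\cite{BBGS} and an efficient one by Doron-Arad, Kulik and Shachnai~\cite{DKS}. These schemes may discard edges, which a utility threshold does not permit. Doron-Arad, Shachnai and Shmerler~\cite{DSS} give an efficient multiplicative scheme for one matroid with a covering constraint. Additive rounding results for matchings with several budgets~\cite{GRSZ,BKV} have error bounds of at least the order of the largest edge weight. Additive schemes, with error $\varepsilon$ times the size of a single element, were developed for load balancing by Buchem et al.~\cite{BRVW}. Kell and Sun~\cite{KS} give curvature-based guarantees for allocation with concave valuations. Their additive error is a sum over all agents, whereas $\kappa$ is a maximum over edges.

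Exact matching with polynomially bounded weights is solvable in randomized polynomial time~\cite{MVV}. Through the usual reduction from flows to matchings, this solves CCMU when utilities and costs are small integers. Scaling as in~\cite{PY} accommodates large costs, but scaling the utilities violates the threshold. Recent preprints announce deterministic algorithms for unweighted exact matching, polynomial for bipartite graphs~\cite{Du} and subexponential in general~\cite{Goel}. We use none of these results.

Several of our tools are borrowed. Lemma~\ref{lem:base} stops part of the way around an alternating cycle, as in~\cite{BBGS,Yuster}. Lemma~\ref{lem:round} adapts the patching of Grandoni, Ravi, Singh and Zenklusen~\cite{GZ,GRSZ} to laminar loads. Lemma~\ref{lem:half} follows the Fourier approach to random signed sums~\cite{Halasz,HR}, with dissociated sets used as in inverse Littlewood--Offord theory~\cite{TV}. A related inverse theorem has recently been applied to knapsack~\cite{CLMZ}. Branching on an integer direction is in the spirit of Lenstra~\cite{Lenstra}. What we add is a way to turn a Fourier obstruction into a constraint of the assignment relaxation, with a number of constraints independent of $n$, and a way to control the nonlinear costs meanwhile.

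\section{Cost-Approximate Matching within the Spread}\label{sec:base}

The \emph{options} $O_i$ of item $i$ are its edges and one \emph{null option} of utility $0$, which leaves it unmatched. An \emph{assignment} is a nonnegative vector on the options that sums to $1$ on each $O_i$. Matchings are the integral assignments, and $x[i]$ is the option that a matching $x$ gives to $i$. A function $\phi$ on options acts on vectors by $\phi(y)=\sum_e\phi(e)y_e$, and $\|\phi\|=\max_e|\phi(e)|$. Let $k_0$ be $1$ on edges and $0$ on null options, so that $k_0(x)$ is the size of $x$.

A \emph{price vector at $y$} is a function $g(e)=\sum_{a\ni e}\pi_a$, where each $\pi_a$ is a subgradient of $f_a$ at $y(S_a)$. It vanishes on null options. The price vectors at $y$ are exactly the subgradients of $C$ at $y$, and $g^*$ is one at $x^*$. Put
\[
J(x,y)=\tfrac12\bigl(C(x)+C(y)\bigr)-C\bigl(\tfrac{x+y}2\bigr)\ \ge 0 .
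\]
For a price vector $g$ at $y$, the subgradient inequality at the midpoint gives
\begin{equation}\label{eq:J}
2J(x,y)\le C(x)-C(y)-g(x-y).
\end{equation}

\subsection{Network Construction}

We use a compact form of the network of~\cite{PSLN}. Order the counters by nondecreasing $|S_a|$.

\noindent\textbf{Nodes:} There is a node for each item, a node for each counter, and a sink.

\noindent\textbf{Edges:} An option $e\in O_i$ is an arc from $i$ to $\head(e)$, the first counter containing $e$. The head of a null option is the sink. Each counter $a$ has an arc to its \emph{parent}, which is the first later counter containing $S_a$, or the sink if there is none. The counters on the path from $\head(e)$ to the sink are exactly those containing $e$.

Fix an assignment $y$. Let $Q(y)$ be the set of assignments $x$ with support inside that of $y$ and with $\lfloor y(S_a)\rfloor\le x(S_a)\le\lceil y(S_a)\rceil$ for all $a$. This is a flow polytope with integer bounds. Hence $y$ is a convex combination of matchings in $Q(y)$, computable in polynomial time~\cite{Schrijver}. On $Q(y)$ we have $C(x)=C(y)+g(x-y)$ for every price vector $g$ at $y$.

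A \emph{pseudo-flow} $(x,\beta)$ is a matching $x$ inside the support of $y$, with a number $\beta_a\in\{\lfloor y(S_a)\rfloor,\lceil y(S_a)\rceil\}$ on the arc leaving each counter. The \emph{excess} $\ex_a$ is the inflow of $a$ minus $\beta_a$. Summing over the subtree of $a$ gives
\begin{equation}\label{eq:excess}
x(S_a)-\beta_a=\sum_{a'\text{ in the subtree of }a}\ex_{a'} .
\end{equation}
A matching in $Q(y)$, with its true loads, is a pseudo-flow without excess.

The \emph{difference digraph} from $(x,\beta)$ to $(x',\beta')$ has an arc from $\head(x[i])$ to $\head(x'[i])$ for each item on which the two differ. It has an arc from $a$ to its parent if $\beta'_a>\beta_a$, and the reverse arc if $\beta'_a<\beta_a$. To \emph{switch} an arc is to adopt the corresponding value of $(x',\beta')$. This moves one unit of excess from the tail of the arc to its head.

For each integer $0\le k\le n$ we consider the following relaxation.

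\begin{lp}\label{lp:base}
Minimize $C(y)$ over assignments $y$ with $u(y)\ge\ell$ and $k_0(y)=k$.
\end{lp}

This is a linear program once each $f_a$ is represented by a variable bounded below by its affine pieces. If it is feasible, duality gives an optimum $y^0$, a price vector $g^0$ at $y^0$, and multipliers $\lambda\ge0$ and $\lambda'$ such that $y^0$ uses only options that minimize $g^0-\lambda u-\lambda'k_0$ within their item. Moreover $u(y^0)=\ell$ if $\lambda>0$. So every matching $x$ of size $k$ satisfies
\begin{equation}\label{eq:kkt0}
g^0(x-y^0)\ge\lambda\,u(x-y^0),\quad\text{with equality if $x$ lies inside the support of $y^0$.}
\end{equation}

\begin{lemma}\label{lem:base}
If LP~\ref{lp:base} is feasible, one can compute in polynomial time a feasible matching of size $k$ and cost at most $C(y^0)+\min\{\Delta,\ \spr(g^0)+2\kappa\}$.
\end{lemma}

The next example explains why we do not quote this from~\cite{PSLN}.

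\begin{observation}\label{obs:gap}
Lemma~4.5 of~\cite{PSLN} asserts that an optimal fractional flow has at most two fractional paths, and the analysis then moves to the adjacent integral flow of higher utility. Take $n\ge7$ items in singleton groups and $n$ platforms, indexed modulo $n$. Item $i$ has an edge to platform $i$ with utility $1$ and group cost $0$. It has a second edge to platform $i+1$ with utility $2$ and group cost $1$. Platforms pay $0,0,2$ for loads $0,1,2$, and $\ell=n+1$. Then $\Delta=3$, and using a single second edge shows $\OPT\le3$. A feasible fractional solution puts mass at least $1$ on second edges. It costs exactly $1$ only if this mass is $1$ and every item and platform has load $1$. So the optimum puts $1/n$ on every second edge, and all $2n$ edges are fractional. The adjacent integral solution of higher utility costs $n>\OPT+\Delta$.
\end{observation}

The scheme needs three more facts.

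\begin{definition}
A matching $z$ is \emph{$t$-close} to an assignment $y$ if there is a multiset $W$ of at most $t$ edges such that, for every counter $a$,
\[
\lfloor y(S_a)\rfloor-|W\cap S_a|\le z(S_a)\le\lceil y(S_a)\rceil+|W\cap S_a| .
\]
\end{definition}

\begin{lemma}\label{lem:close}
Let $z$ be $t$-close to $y$, and let $g$ and $g'$ be price vectors at $y$ and $z$. Then $C(z)\le C(y)+g(z-y)+\kappa t^2$ and $\|g-g'\|\le\kappa(t+1)$.
\end{lemma}

\begin{lemma}\label{lem:price}
Let $g,g'$ be price vectors at any two points of the segment between assignments $x$ and $y$. Then $\|g-g'\|\le2\kappa r+2J(x,y)/r$ for every integer $r\ge1$.
\end{lemma}

Given nonempty sets $A_i\subseteq O_i$ of \emph{allowed} options, let $\osc(\phi)=\max_i\max_{e,e'\in A_i}|\phi(e)-\phi(e')|$.

\begin{lemma}\label{lem:round}
Let $y$ be an assignment on allowed options and let $\phi_1,\dots,\phi_p$ be functions on options. There is a matching $z$ inside the support of $y$ that is $8p^2$-close to $y$ and has $|\phi_s(z-y)|\le8p^2\osc(\phi_s)$ for all $s$. It can be found in time $N^{O(p)}$ times a polynomial in the size of the data.
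\end{lemma}

\paragraph{Proof Sketch:} Switching a whole cycle of a difference digraph creates no excess, and switching part of one creates at most two units. Lemma~\ref{lem:base} switches part of one cycle, and Lemma~\ref{lem:round} switches $O(p^2)$ partial trails. By~\eqref{eq:excess}, few loads then leave the range on which the cost is linear. Lemma~\ref{lem:price} says that two assignments either have similar prices or have a midpoint that is substantially cheaper than their average cost.

\subsection{Detailed Proof of Correctness}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Write $y=y^0$ and $g=g^0$, with subgradients $\pi_a$. Send the null options to a second sink with demand $n-k$. Flow integrality then writes $y$ as a convex combination of matchings of size $k$ in $Q(y)$. If all of them are feasible, the cheapest costs at most $C(y)$. Otherwise one is infeasible and another is feasible. Their difference digraph is a union of simple directed cycles. Switching these one at a time, we find an infeasible matching of size $k$ in $Q(y)$ that becomes feasible when a single cycle is switched.

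This cycle visits the second sink at most once. If it does, treat the two arcs there as a unit. The item arcs of the cycle then form \emph{moves}, each removing one edge of $E$ and adding one. Start at the move whose removed edge $e_0$ has the least price. Switch arcs along the cycle, and stop after the first move that makes the matching feasible. Say this move removes $e$, adds $e'$, and turns $z^-$ into $z$. Both matchings have size $k$. By~\eqref{eq:kkt0}, $g(z^--y)\le0$. Hence
\[
g(z-y)\le g(e')-g(e)\le g(e')-g(e_0).
\]
The switched arcs form a walk from $\head(e_0)$ to $\head(e')$. So~\eqref{eq:excess} gives $z(S_a)=\beta_a+\mathbf 1[a\ni e']-\mathbf 1[a\ni e_0]$. At $\beta_a$, the function $f_a$ agrees with its supporting line of slope $\pi_a$. At $\beta_a+1$ it exceeds that line by at most $\min\{\kappa_a,\nabla f_a(|S_a|)-\pi_a\}$, and at $\beta_a-1$ by at most $\min\{\kappa_a,\pi_a-\nabla f_a(1)\}$. Using the first entries of these minima gives $C(z)-C(y)\le\spr(g)+2\kappa$. Using the second entries gives
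\[
C(z)-C(y)\le\sum_{a\ni e'}\nabla f_a(|S_a|)-\sum_{a\ni e_0}\nabla f_a(1)\le\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
Put $w_a=|W\cap S_a|\le t$, and note that $\sum_a\kappa_aw_a\le\kappa t$. The function $f_a$ agrees with its supporting line on $[\lfloor y(S_a)\rfloor,\lceil y(S_a)\rceil]$, and its slope changes by at most $\kappa_a$ at each integer. So at $z(S_a)$ it exceeds that line by at most $\kappa_a(1+\dots+w_a)\le t\kappa_aw_a$. Summing over $a$ proves the first claim. The closed interval between $y(S_a)$ and $z(S_a)$ contains at most $t+1$ integers, which proves the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Fix $a$, and let $[v_0,v_1]$ be the interval between $x(S_a)$ and $y(S_a)$. Let $\omega_v\in[0,\kappa_a]$ be the jump of the slope of $f_a$ at an integer $v$ of this interval. Two subgradients on the interval differ by at most $\sum_v\omega_v$. The contribution of $a$ to $J(x,y)$ is $J_a=\frac12\sum_v\omega_v\min\{v-v_0,v_1-v\}$. At most $2r$ of the integers are at distance less than $r$ from an endpoint. Therefore $\sum_v\omega_v\le2r\kappa_a+2J_a/r$. Now sum over the counters containing a given edge.
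\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We use the theorem of Stromquist and Woodall~\cite{SW}: given $m$ non-atomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most $m$ intervals has measure $\alpha$ in all of them.

We first show how to merge a pseudo-flow $(x,\beta)$ with a matching $v\in Q(y)$ in a given proportion $\alpha$. In the difference digraph from $(x,\beta)$ to $v$, out-degree minus in-degree at a counter $a$ equals $\ex_a$. Decompose the arcs into closed trails and trails from vertices of positive imbalance to vertices of negative imbalance. Switching any set of whole trails leaves each excess between $0$ and its old value.

List the trails one after another and represent each arc by a unit interval. For each $s$, the change of $\phi_s$ caused by switching an arc defines a step function of absolute value at most $\osc(\phi_s)$. Apply the theorem to the nonzero positive and negative parts of these functions. We obtain at most $2p$ intervals on whose union the $s$-th function integrates to $\alpha\phi_s(v-x)$. Round their endpoints to the nearest integers and switch the arcs they cover. The new matching $x'$ satisfies
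\[
|\phi_s(x'-(1-\alpha)x-\alpha v)|\le2p\osc(\phi_s)\quad\text{for all }s .
\]
Each interval consists of whole trails and at most two partial trails. So $\sum_a|\ex_a|$ grows by at most $8p$. Suitable integer endpoints can be found by trying all $N^{O(p)}$ choices.

By Carath\'eodory's theorem in $\mathbb R^p$, some convex combination of at most $p+1$ matchings in $Q(y)$ agrees with $y$ on $\phi_1,\dots,\phi_p$. Merge them successively, each in the proportion of its weight to the total weight merged so far. The final error in $\phi_s$ is at most $2p^2\osc(\phi_s)$, and $\sum_a|\ex_a|\le8p^2$. Let $W$ contain $|\ex_a|$ copies of some edge of $S_a$ for every $a$. Then~\eqref{eq:excess} shows closeness.
\end{proof}

\section{Cost-Approximate Matching below the Spread}\label{sec:scheme}

We now prove Theorem~\ref{thm:main}. Let $L=L_0+2\lceil\log_2(1/\varepsilon)\rceil$, where $L_0$ is a large absolute constant, and set
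\begin{gather*}
q=2L,\qquad \tau=2^{-L},\qquad B=2^{4L},\qquad \rho=8(q+5)^2,\qquad \zeta=\frac1{8\rho(4q+19)},\\
M=9L^2,\qquad T=M^3/\zeta^2,\qquad R=2\rho+4MT,\qquad r=800q^2R .
\end{gather*}
Then $R=O(L^{14})$ and $r=O(L^{16})$. We choose $L_0$ so that, for all $L\ge L_0$,
\begin{equation}\label{eq:par}
2^q>\Bigl(\frac{4q}{\tau\zeta}+1\Bigr)\frac1\zeta,\qquad
2^M>(2MB+1)B^q,\qquad
B>2^q\,\frac{19R}\tau+1,\qquad
128qR\le2^{L/2}.
\end{equation}

The algorithm works in \emph{phases}. A phase has an estimate $c$ of the optimal prices, with $\|c\|\le9$, and an accuracy $\sigma$. We put $t=32R\sigma$. A phase consists of \emph{rounds} $j=0,1,\dots$, with $j<q$. In round $j$ we have allowed sets $A_i$, integer-valued functions $k_0,\dots,k_j$ on options, and integers $b_0,\dots,b_j$. An assignment is \emph{admissible} if it uses only allowed options and gives $k_s$ the value $b_s$ for all $s\le j$. With $\Omega$ a guess for $\OPT$, the round solves the following program.

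\begin{lp}\label{lp:round}
Maximize $u(y)$ over admissible assignments $y$ with $C(y)\le\Lambda$, where $\Lambda=\Omega+jt+14R\sigma$.
\end{lp}

Duality gives an optimum $y$, a price vector $g$ at $y$, and multipliers $\mu\ge0$ and $\lambda_s$ such that $y$ uses only options maximizing $u-\mu g-\sum_s\lambda_sk_s$ within their set $A_i$. Moreover $C(y)=\Lambda$ if $\mu>0$. If $\mu=0$, any price vector at $y$ will do.

New constraints are built from the following objects.

\begin{definition}
A \emph{character} of round $j$ is an expression $\theta=\alpha c+\sum_{s=0}^j\alpha_sk_s$ in which $\alpha$ is a multiple of $1/(B\tau)$ with $|\alpha|\le1/\tau$, and each $\alpha_s\in\{0,\frac1B,\dots,\frac{B-1}B\}$.
\end{definition}

Equality of such expressions means equality of coefficients. Each expression also defines a function on options. We write $\tn v$ for the distance from a real number $v$ to the nearest integer. To \emph{guess} means to try all possibilities.

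\begin{algo}\label{alg:main}
Run the following steps for every $k$ for which LP~\ref{lp:base} is feasible. Return the feasible recorded matching of least original cost.
\begin{enumerate}
\item \emph{Initialize.} Record the matching of Lemma~\ref{lem:base}, and let $D=\spr(g^0)+\kappa$. Stop if $D=0$ or $14qr\kappa>4D$. Subtract the linear function of slope $\min_{e\in E}g^0(e)$ from each platform cost, and divide all costs by $D$. From now on $C$, $\kappa$ and all prices refer to these normalized costs, so $0\le g^0\le1$. Let $\sigma_0$ be the least of $4,2,1,\frac12,\dots$ that is at least $\max\{\tau,14qr\kappa\}$. Guess $\Omega\in C(y^0)+\{0,\tau,2\tau,\dots,2\}$. Set $c=g^0$ and $\sigma=4$.
\item\label{st:phase} \emph{Start a phase.} Set $j=0$, $b_0=k$, and $A_i=O_i$ for all $i$.
\item\label{st:round} \emph{Solve and round.} Obtain $y$ and $g$ from LP~\ref{lp:round}. Round $y$ to $\hat y$ by Lemma~\ref{lem:round}, with the functions $c,k_0,h_1,\dots,h_j$ and $g-c$. Record every matching that differs from $\hat y$ on at most $R$ items.
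\item Guess one of two continuations.

\emph{Restart} (only if $\sigma>\sigma_0$). Set $c=g$, halve $\sigma$, and go to Step~\ref{st:phase}.

\emph{Refine.} Guess a character $\theta_{j+1}$, a set $K$ of at most $R$ items, an allowed option for each item of $K$, and an integer $b_{j+1}\in[-nB,nB]$. For $i\in K$, allow only the guessed option. For $i\notin K$, keep only the options $e\in A_i$ with $\tn{\theta_{j+1}(e)-\theta_{j+1}(\hat y[i])}\le\zeta$. For every $i$ and $e\in O_i$, let $k_{j+1}(e)$ be an integer nearest to $\theta_{j+1}(e)-\theta_{j+1}(\hat y[i])$. Put $h_{j+1}=\theta_{j+1}-k_{j+1}$, increase $j$, and go to Step~\ref{st:round}.
\end{enumerate}
A branch is abandoned if its program is infeasible, if $\|c\|>9$, or if $j$ reaches $q$.
\end{algo}

Allowed sets only shrink during a phase. So in every round
\begin{equation}\label{eq:osc}
\osc(c)\le18,\qquad\osc(k_0)\le1,\qquad\osc(h_s)\le2\zeta\quad(1\le s\le j).
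\end{equation}
Every application of Lemma~\ref{lem:round} below has at most $q+5$ functions, so its bounds hold with $\rho$ in place of $8p^2$.

\begin{definition}
A character of round $j$ is \emph{trivial} if it differs by an integer combination of $k_0,\dots,k_j$ from an expression
\begin{equation}\label{eq:trivial}
\theta^\circ=\gamma c+\gamma_0k_0+\sum_{s=1}^j\gamma_sh_s,\qquad|\gamma|,|\gamma_0|\le\zeta,\quad|\gamma_1|,\dots,|\gamma_j|\le2 .
\end{equation}
A matching $z$ is \emph{structured} if some nontrivial character $\theta$ has $\tn{\theta(z[i])-\theta(\hat y[i])}\le\zeta$ for all but at most $R$ items. It is \emph{terminal} if it is structured or differs from $\hat y$ on at most $R$ items.
\end{definition}

An admissible structured matching survives a suitable refinement. The first lemma bounds how often this can happen.

\begin{lemma}\label{lem:depth}
A phase cannot contain $q$ refinements that all use nontrivial characters.
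\end{lemma}

The second lemma moves a matching that is not terminal halfway to the fractional solution, with a very small error in $c$.

\begin{lemma}\label{lem:half}
Let $z$ be an admissible matching that is not terminal, let $\bar z=(z+\hat y)/2$, and let $\phi_1,\phi_2$ be functions on options. There is an admissible matching $z'$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $z'[i]\in\{z[i],\hat y[i]\}$ for all $i$, and $z'$ differs from $\hat y$ on fewer items than $z$ does;
\item $z'$ is $R$-close to $\bar z$, and $|\phi_s(z'-\bar z)|\le R\|\phi_s\|$ for $s=1,2$;
\item $|c(z'-\frac{z+y}2)|\le\tau$.
\end{enumerate}
\end{lemma}

For the third lemma, assume that $k$ is the size of $x^*$. The subtraction in Step~1 changes the cost of all matchings of size $k$ equally, so $x^*$ remains optimal among them. Write $\OPT$ for its normalized cost, and assume $\OPT\le\Omega\le\OPT+\tau$. Call a feasible matching $x$ \emph{$j$-good} if $C(x)\le\OPT+jt$ and some price vector $g_x$ at $x$ satisfies $\|g_x-c\|\le(1+j/q)\sigma$.

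\begin{lemma}\label{lem:step}
Under these assumptions, let $x$ be admissible and $j$-good in round $j$, with price vector $g_x$. If $x$ is not terminal, then $\|g-g_x\|\le\sigma/q$, and some admissible terminal matching is $(j+1)$-good.
\end{lemma}

\paragraph{Proof Sketch:} To prove Lemma~\ref{lem:half}, we round most items of $\bar z$ by Lemma~\ref{lem:round} and toss coins on a small core. In a Fourier expansion of the outcome, trivial characters contribute nonnegatively and the core makes all other characters negligible. Repeating this step moves a good matching towards $\hat y$ until it is terminal. The dual solution shows that no utility is lost. The cost errors do not accumulate, because each step halves the earlier ones. These steps occur only in the analysis; the algorithm guesses their result.

\subsection{Detailed Proof of Correctness}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
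Suppose there are $q$ such refinements. Consider expressions $\sum_{s=1}^q\gamma_sh_s$ with all $\gamma_s\in[0,2)$ in which $k_1,\dots,k_q$ have integer coefficients. Recall that $h_s=\theta_s-k_s$, where $\theta_s$ involves only $c,k_0,\dots,k_{s-1}$. Once $\gamma_q,\dots,\gamma_{s+1}$ are chosen, there are thus two choices of $\gamma_s$, and they differ by $1$. This gives $2^q$ expressions.

The coefficient of $c$ in each lies in $[-2q/\tau,2q/\tau]$. By~\eqref{eq:par} and the pigeonhole principle, two of them have coefficients of $c$ within $\zeta$ of each other, and coefficients of $k_0$ within $\zeta$ modulo $1$. Let $p$ be the largest index at which their $\gamma_s$ differ. Subtracting them in the right order gives
\[
h_p+\sum_{1\le s<p}\gamma'_sh_s=\gamma c+\gamma_0k_0+\sum_{s=0}^pn_sk_s,
\]
with $|\gamma'_s|\le2$, $|\gamma|,|\gamma_0|\le\zeta$ and integers $n_s$. Comparing coefficients of $k_p$ gives $n_p=-1$. Hence $\theta_p=h_p+k_p$ was trivial in round $p-1$, a contradiction.
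\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:half}]
Let $d_i$ be the restriction of $z-\hat y$ to the options of item $i$. Thus $\theta(d_i)=\theta(z[i])-\theta(\hat y[i])$.

\emph{The core.} Put $\eta=\zeta/M$. We build $T$ disjoint layers of items, one after another. Add an item $i$ to the current layer if it is in no layer yet and some character $\theta$ has $\tn{\theta(d_i)}>\zeta$ while $\tn{\theta(d_{i'})}\le\eta$ for every $i'$ already in this layer. The layer ends when no item can be added.

Each layer has fewer than $M$ items. Otherwise let $i_1,\dots,i_M$ be its first items, added on account of characters $\psi_1,\dots,\psi_M$. Modulo integer combinations of $k_0,\dots,k_j$, the subset sums of these characters take at most $(2MB+1)B^q<2^M$ values. So some nonempty signed sum of them is such an integer combination. Let $p$ be the smallest index in it. Evaluating at $d_{i_p}$ gives
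\[
\zeta<\tn{\psi_p(d_{i_p})}\le\sum_{p'>p}\tn{\psi_{p'}(d_{i_p})}\le M\eta=\zeta,
\]
which is impossible.

Let $K$ be the union of the layers, so $|K|\le MT\le R$. Let $\theta$ be nontrivial. As $z$ is not structured, some $i\notin K$ has $\tn{\theta(d_i)}>\zeta$. This item was never added, so every layer contains an item $i'$ with $\tn{\theta(d_{i'})}>\eta$. Using $|\cos\pi v|\le\exp(-\tn v^2)$, we get
\begin{equation}\label{eq:decay}
\prod_{i\in K}|\cos\pi\theta(d_i)|\le\exp(-T\eta^2)=\exp(-M)\qquad\text{for every nontrivial }\theta .
\end{equation}

\emph{The random matching.} Let $\chi$ be $1$ on the options $z[i]\ne\hat y[i]$ and $0$ elsewhere. Let $\bar w$ agree with $z$ on $K$ and with $\bar z$ elsewhere. Round $\bar w$ to $w$ by Lemma~\ref{lem:round}, with the functions $c,k_0,h_1,\dots,h_j,\chi,\phi_1,\phi_2$. Let $z'$ agree with $w$ outside $K$. For $i\in K$, choose $z'[i]$ to be $z[i]$ or $\hat y[i]$ by an independent fair coin. Then
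\[
z'-\bar z=(w-\bar w)+\tfrac12\sum_{i\in K}\xi_id_i
\]
with independent uniform signs $\xi_i$.

For every outcome, each listed function $\phi$ satisfies $|\phi(z'-\bar z)|\le(\rho+|K|/2)\osc(\phi)\le\frac R2\osc(\phi)$. This gives the bounds on $\phi_1,\phi_2$. It also gives (a), because $\chi(z)>R$ and $\chi(z')\le\chi(z)/2+R/2$. Passing from $\bar z$ to $\bar w$, or from $w$ to $z'$, changes the values of at most $2|K|$ edges by at most $1$ each. So $z'$ is $(\rho+4|K|)$-close to $\bar z$, which completes (b). It remains to find an outcome that is admissible and satisfies (c).

Put $V=z'-\frac{z+y}2=(z'-\bar z)+\frac12(\hat y-y)$. Each $k_s(V)=k_s(z')-b_s$ is an integer. By~\eqref{eq:osc} and the choice of $\hat y$, we have $|c(V)|\le18R$ and $|k_0(V)|,|h_s(V)|\le R$. Since $k_s=\theta_s-h_s$,
\[
|k_s(V)|\le19R/\tau+\sum_{s'<s}|k_{s'}(V)| .
\]
Induction gives $|k_s(V)|\le2^s\cdot19R/\tau$. By~\eqref{eq:par},
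\begin{equation}\label{eq:range}
|k_s(V)|<B\quad(0\le s\le j),\qquad|c(V)|/\tau<B-1 .
\end{equation}

\emph{The Fourier sum.} Write $\ee(v)=\exp(2\pi\mathrm iv)$. We use the function of Cohn and Elkies~\cite{CE}
\[
F(v)=\frac1{1-v^2}\Bigl(\frac{\sin\pi v}{\pi v}\Bigr)^2=\int_{-1}^1\hat F(\omega)\ee(\omega v)\,d\omega,
\qquad\hat F(\omega)=1-|\omega|+\frac{\sin2\pi|\omega|}{2\pi}.
\]
The identity follows by direct integration. We have $F(v)\le0$ for $|v|\ge1$, and $0\le\hat F\le1=\hat F(0)$ on $[-1,1]$. Sum over all characters, writing $\alpha$ for the coefficient of $c$ in $\theta$. Orthogonality in the coefficients $\alpha_s$ and Poisson summation in $\alpha$ give
\[
Z:=\sum_\theta\hat F(\alpha\tau)\,\ee(\theta(V))
=B^{j+2}\cdot\mathbf 1[B\text{ divides every }k_s(V)]\cdot\sum_{\nu\in\mathbb Z}F\bigl(c(V)/\tau+\nu B\bigr).
\]
If $Z>0$, then~\eqref{eq:range} forces $k_s(V)=0$ for all $s$ and $|c(V)|<\tau$. So it suffices to show $\mathbb EZ>0$.

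By~\eqref{eq:decay}, a nontrivial character has $|\mathbb E\,\ee(\theta(V))|\le\exp(-M)$. There are fewer than $2^M$ characters, so the nontrivial ones contribute less than $1$ in absolute value.

For a trivial character, take $\theta^\circ$ as in~\eqref{eq:trivial}. The numbers $k_s(V)$ are integers, so
\[
\mathbb E\,\ee(\theta(V))=\mathbb E\,\ee(\theta^\circ(V))
=\ee\Bigl(\theta^\circ(w-\bar w)+\tfrac12\theta^\circ(\hat y-y)\Bigr)\prod_{i\in K}\cos\pi\theta^\circ(d_i).
\]
By~\eqref{eq:osc} and the two roundings, each of $\theta^\circ(w-\bar w)$, $\theta^\circ(\hat y-y)$ and $\theta^\circ(d_i)$ has absolute value at most $\rho\zeta(19+4q)=1/8$. The real part of the expression is therefore nonnegative. The zero character is trivial and contributes exactly $1$. Hence $\mathbb EZ>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $\delta=\|g-c\|$. We will use
\[
\tau\le\sigma,\qquad\kappa r\le\frac\sigma{14q},\qquad\frac{qt}r=\frac\sigma{25q},\qquad
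C(x)+14R\sigma\le\Lambda\le\OPT+jt+15R\sigma .
\]
Also, $\hat y$ is $R$-close to $y$, and $|(g-c)(\hat y-y)|\le2\rho\delta\le R\delta$.

Start from $z=x$ and apply Lemma~\ref{lem:half} as long as the current matching $z$ is not terminal. Use $\phi_1=g-c$ and $\phi_2=\bar g-c$, where $\bar g$ is a price vector at $\bar z$. By (a) the process ends, and it makes at least one step. Consider a step from $z$ to $z'$, and let $V=z'-\frac{z+y}2=(z'-\bar z)+\frac12(\hat y-y)$.

\emph{Utility.} Each $z'[i]$ is $x[i]$ or $\hat y[i]$, and $\hat y[i]$ maximizes $u-\mu g-\sum_s\lambda_sk_s$ on $A_i$. Both $z'$ and $x$ are admissible, so
\begin{equation}\label{eq:util}
u(z')-u(x)\ge\mu\,g(z'-x).
\end{equation}
Suppose $\mu>0$, so that $C(y)=\Lambda$. Lemma~\ref{lem:price} gives $\delta\le2\sigma+\|g-g_x\|\le3\sigma+2J(x,y)/r$. Together with~\eqref{eq:J}, this yields
\[
g(y-x)\ge14R\sigma+2J(x,y)\ge2\tau+4R\delta .
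\]
By (b) and (c), $|g(V)|\le|c(V)|+|(g-c)(V)|\le\tau+2R\delta$. Thus $g(z)\ge g(x)$ implies
\[
g(z')=\tfrac12\bigl(g(z)+g(y)\bigr)+g(V)\ge g(x).
\]
By induction the right side of~\eqref{eq:util} is nonnegative. This also holds when $\mu=0$. So every $z'$ is feasible, and therefore $C(z')\ge\OPT$.

\emph{Cost of a step.} Write $J_z=J(z,\hat y)$. Apply Lemma~\ref{lem:close} to $\hat y$ and $y$, and Lemma~\ref{lem:price} to $z$ and $\hat y$. Every price vector $g'$ at a point between $z$ and $\hat y$ then satisfies
\begin{equation}\label{eq:seg}
\|g'-g\|\le\kappa(R+1)+2\kappa r+2J_z/r\le3\kappa r+2J_z/r .
\end{equation}
Using Lemma~\ref{lem:close} for $z'$ and for $\hat y$, we get
\[
C(z')\le\tfrac12\bigl(C(z)+\Lambda\bigr)-J_z+\bar g(z'-\bar z)+\tfrac12g(\hat y-y)+\tfrac32\kappa R^2 .
\]
The two linear terms add up to
\[
c(V)+(\bar g-c)(z'-\bar z)+\tfrac12(g-c)(\hat y-y)\le\tau+R\bigl(\delta+3\kappa r+2J_z/r\bigr)+\tfrac12R\delta,
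\]
by (b), (c) and~\eqref{eq:seg}. Hence
\begin{equation}\label{eq:cost}
\OPT\le C(z')\le\tfrac12\bigl(C(z)+\Lambda\bigr)-\tfrac12J_z+2R\delta+2R\sigma .
\end{equation}

\emph{The first step.} For $z=x$, inequality~\eqref{eq:seg} gives $\delta\le3\sigma+2J_x/r$. Then~\eqref{eq:cost} gives $\OPT\le\Lambda-J_x/4+8R\sigma$. So $J_x\le4(jt+23R\sigma)\le4qt$. Using~\eqref{eq:seg} again,
\begin{equation}\label{eq:first}
\|g-g_x\|\le3\kappa r+8qt/r\le\sigma/q .
\end{equation}
This is the first claim of the lemma. It implies $\delta\le3\sigma$.

\emph{All steps.} Now~\eqref{eq:cost} reads $\OPT\le C(z')\le\frac12(C(z)+\Lambda)-\frac12J_z+8R\sigma$. By induction, every matching in the process costs at most $\Lambda+16R\sigma\le\OPT+(j+1)t$. The same inequality then gives $J_z\le2qt$ at every step. Let $g'$ be a price vector at $z'$. By Lemma~\ref{lem:close}, \eqref{eq:seg} and~\eqref{eq:first},
\[
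\|g'-g_x\|\le\|g'-\bar g\|+\|\bar g-g\|+\|g-g_x\|\le7\kappa r+12qt/r\le\sigma/q .
\]
So the last matching of the process is admissible, terminal and $(j+1)$-good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the run in which $k$ is the size of $x^*$, at first with the original costs. We have $C(y^0)\le\OPT$. By Lemma~\ref{lem:base}, the first recorded matching has error at most $\min\{\Delta,2D\}$, and $\OPT\le C(y^0)+2D$. If the run stops in Step~1, its error is at most $7qr\kappa$ and we are done.

By~\eqref{eq:kkt0}, $g^0(x^*-y^0)\ge0$. So~\eqref{eq:J} gives $J(x^*,y^0)\le D$. Lemma~\ref{lem:price}, with $1$ and $8$ in place of $r$, gives
\[
\|g^0-g^*\|\le4D\qquad\text{and}\qquad\|g^0-g^*\|\le16\kappa+D/4 .
\]
The second bound implies $D\le\Delta^*+33\kappa+D/2$, that is,
\begin{equation}\label{eq:D}
D\le2\Delta^*+66\kappa .
\end{equation}

Now pass to the normalized costs. Some guess has $\OPT\le\Omega\le\OPT+\tau$. We describe a branch on which $\|c-g^*\|\le\sigma$ at the start of every phase. This holds for the first phase. It implies $\|c\|\le9$, because $\|g^*\|\le5$.

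To \emph{refine along} an admissible structured matching $z$, guess its nontrivial character, its exceptional items with their options in $z$, and $b_{j+1}=k_{j+1}(z)$. This value is in range. Indeed, \eqref{eq:osc} and induction give $\osc(k_s)\le2^s\cdot19/\tau$, so $|k_{j+1}(z[i])|\le\osc(\theta_{j+1})+1\le B$. After the refinement $z$ is still admissible. By Lemma~\ref{lem:depth}, such refinements never bring $j$ to $q$. Also, LP~\ref{lp:round} is feasible whenever an admissible $j$-good matching exists. So the branch below is never abandoned.

In a phase with $\sigma>\sigma_0$, the matching $x^*$ is $j$-good for all $j$, with price vector $g^*$. If it differs from $\hat y$ on at most $R$ items, it is recorded and we are done. Otherwise, if it is structured, refine along it. Eventually it is recorded or is not terminal. In the latter case Lemma~\ref{lem:step} gives $\|g-g^*\|\le\sigma/2$, and we restart.

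The phase with $\sigma=\sigma_0$ begins with the $0$-good matching $x^*$. Suppose round $j$ has an admissible $j$-good matching. Either that matching or the one from Lemma~\ref{lem:step} is admissible, terminal and $(j+1)$-good. If it is not recorded, it is structured, and we refine along it. This cannot happen $q$ times. So a feasible matching of cost at most $\OPT+qt=\OPT+32qR\sigma_0$ is recorded.

In the original units, \eqref{eq:par} and~\eqref{eq:D} bound the error by
\[
64qR\max\{\tau D,\ 14qr\kappa\}\le\varepsilon D/2+O(L^{32}\kappa)\le\varepsilon\Delta^*+O(L^{32}\kappa).
\]

A branch has at most $L+3$ phases of at most $q$ rounds each. Each round has $N^{O(R)}$ continuations. The functions $k_s$ have values of $O(L)$ bits, so all programs have size polynomial in $N$ and $L$, and a round takes time $N^{O(R)}$. The total time is $N^{O(L^2R)}=N^{O(L^{16})}$.
\end{proof}

\section{Hardness for disjoint groups}

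The graphs below can be made connected, as~\cite{PSLN} requires, by discarding isolated platforms and adding a platform adjacent to all items with zero costs and utilities.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(i) Give each item its own platform with a linear cost, and use one group with zero costs. Then $\kappa=0$, and the problem is minimum knapsack, which is NP-hard.

(ii) Fix a positive integer $h$ with $\gamma(1+1/h)<1$. Take an instance of weighted exact matching, with equally large sides. Replace each red edge by a path of $2h-1$ edges, colored alternately and starting with red. The first edge of the path inherits the weight, and the others get weight $0$. Perfect matchings of the two graphs correspond bijectively. The weight is preserved and the number of red edges is multiplied by $h$.

In the new graph, take the $n$ vertices of one side as items in singleton groups, and the other side as platforms. A platform with load $v$ pays $\max\{0,v-1\}$. The group cost of using an edge is $1/h$ if it is red and $0$ otherwise. Thus $\Delta\le1+1/h$. With $w$ denoting the weights, put $X=1+W+\sum_ew(e)$ and $Y=(n+1)X$, and set
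\[
u(e)=Y+X\cdot\mathbf 1[e\text{ is red}]+w(e),\qquad\ell=nY+hkX+W .
\]
If no matching is feasible, answer no. A feasible matching matches all items and has at least $hk$ red edges. Suppose it costs less than $k+1$. Then no platform has load above $1$, so it is perfect. Its number of red edges is a multiple of $h$ below $h(k+1)$, and so equals $hk$. Its weight is therefore at least $W$.

Conversely, a yes-instance has $\OPT\le k$, and then the algorithm returns a feasible matching of cost at most $k+\gamma\Delta<k+1$. So the answer is yes exactly when the returned cost is below $k+1$.
\end{proof}

\section{Limitations and Future Work}

Theorem~\ref{thm:main} improves on $\Delta$ only when the curvature is small compared with the spread. It gives no improvement for penalties steep enough to act as hard quotas. It also does not cover the cost $-\log v$, which is infinite at $0$. The constants and exponents are large, so the result is theoretical. We have not obtained a running time of the form $f(\varepsilon)N^{O(1)}$; the main obstacle is guessing the exceptional items in a refinement. It also remains open whether the coefficient of $\kappa$ can be made independent of $\varepsilon$.

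\end{document}
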